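\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\NC}{\mathsf{NC}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the depth of sparse maxout networks of polynomial width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask how deep a sparse maxout network of polynomial width must be to represent a given function exactly. For piecewise linear functions with integer data whose breakpoints lie on polynomially many hyperplanes, the answer is given by Boolean complexity: networks of indegree two, polylogarithmic depth and polynomial description exist if and only if the function can be evaluated on integer points in $\NC$. For arbitrary networks whose rank is at most their indegree, we prove that the rank can be lowered to two at the price of a constant factor and one additive logarithm in depth. As consequences, minimum cuts and optimal bases of linear matroids have exact networks of polylogarithmic depth and polynomial width. Every $(\max,+)$ circuit of polynomial size and degree has a rank-two network of indegree $d\le n$, polynomial width and depth $O(\log^2 n/\log d)$, which is optimal.
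\end{abstract}

\section{Introduction}

Which functions a neural network represents exactly is by now well understood when width is free. Two fully connected hidden ReLU layers compute every continuous piecewise linear function \cite{BHRSY,Zim}. Sparse networks need more depth. Grillo and Hofmann \cite{GH} showed that a network with $\ell$ hidden layers, indegree $d$ and maxout rank $r$ computes a sum of support functions of virtual polytopes of dimension at most
\begin{equation}\label{eq:dim}
(r-1)(1+d+\dots+d^{\ell-1}),
\end{equation}
and that such networks are universal on $\R^n$ once $\min\{d,r\}^\ell>n$.

These universality results use very wide networks, and two questions remain when the width has to be polynomial. First, no dimension argument can force a depth above $\lceil\log_2(n+1)\rceil$. What determines the necessary depth beyond that point? Second, the rank enters \eqref{eq:dim} only once, whereas the indegree enters once per layer. Yet the standard simulation of rank $r$ by rank two multiplies the depth by $\log r$. Does the rank really have to be paid for in every layer?

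We answer the first question for functions with few breakpoint hyperplanes, and the second for all networks with $r\le d$. The proofs are elementary. They use the fact that a network without biases can run a Boolean circuit on bits of any common amplitude, and that this amplitude may depend on the input.

\paragraph{Our Contributions.}
All networks in the following list are exact and have polynomial width.
\begin{itemize}
\item For functions with integer data and polynomially many breakpoint hyperplanes, exact representation, approximation with exponentially small error, and evaluation by threshold circuits need the same polylogarithmic depth (Theorem~\ref{thm:main}). In particular, indegree two and polylogarithmic depth suffice exactly for the functions that can be evaluated in $\NC$.
\item For functions that are linear whenever the order of the inputs is fixed, a network that is correct on $\{0,1\}^n$ can be made correct on $\R^n$ with $O(1+\log_r n)$ additional layers (Theorem~\ref{thm:braid}). This is optimal for $r=d$.
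\item A network of depth $\ell$, width $w$ and rank $r\le d$ is equivalent to one of rank two, the same indegree and depth $O(\ell+\log(rw))$ (Theorem~\ref{thm:rank}).
\end{itemize}
Section~\ref{sec:cons} applies these results to linear matroids, minimum cuts and dynamic programs. It also shows that a bound on the number of breakpoints along lines cannot replace the bound on the number of hyperplanes (Theorem~\ref{thm:sep}).

\paragraph{Further Related Work.}
Exact networks of polynomial size were constructed for spanning trees and maximum flows by Hertrich and Sering \cite{HS}, and for regular matroids by Hertrich, Kober and Loho \cite{HKL}. The flow networks also give minimum cuts, at polynomial depth. Lower bounds for fully connected networks come from counting breakpoints along a line \cite{Tel} and, more recently, from the work of Safran \cite{Saf1,Saf2}. Connections with threshold circuits are known for Boolean inputs \cite{Maa} and for approximation \cite{VRPS}. We are not aware of an earlier equivalence for exact computation on real inputs.

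The passage from set functions to piecewise linear functions is the Lov\'asz extension \cite{Lov}, which Grillo, Hertrich and Loho \cite{GHL} used for depth lower bounds. Small networks of constant depth approximate the maximum and the median \cite{SRV,DSV}. The exact two-layer network of \cite{Zim} for the maximum of $r$ numbers has width $2^{O(r\log r)}$, so at polynomial width it improves the factor $\log r$ above only by a doubly logarithmic factor. Repairing a network near its thresholds by taking the median of shifted copies is an idea from approximation theory \cite{LSYZ}.

\section{Sparse networks and Boolean circuits}

Let $\C_n$ be the space of positively homogeneous continuous piecewise linear functions $\R^n\to\R$. We use the model of \cite{GH} and also record the width. A neuron of \emph{rank} $r$ and \emph{indegree} $d$ outputs the maximum of $r$ linear forms that together involve at most $d$ values of the preceding layer. The first hidden layer and the linear output layer are exempt from the indegree constraint. We write $\Net_n(\ell,d,r,w)\subseteq\C_n$ for the functions computed with at most $\ell$ hidden layers of at most $w$ neurons each. Throughout, $2\le r\le d$. With $a^+=\max\{a,0\}$, the identity $\max\{a,b\}=(a-b)^++b^+-(-b)^+$ turns a network of rank two into a ReLU network of the same depth and at most three times the width and indegree.

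A \emph{block} is a sequence of layers, all of which obey the indegree constraint. Its outputs are the neurons of its last layer. A neuron may repeat an argument and so output a linear form. Hence blocks can carry values forward, change signs and take minima. Put $\lambda_b(m)=1+\log_b m$. Using trees, a block computes a linear combination of $m$ values in depth $O(\lambda_d(m))$, and their maximum in depth $O(\lambda_r(m))$.

We write $y_{(1)}\ge\dots\ge y_{(m)}$ for the sorted entries of $y\in\R^m$.

\begin{lemma}\label{lem:sort}
A block of depth $O(\lambda_r(m))$ and width $O(m^2)$ sorts $m$ real numbers.
\end{lemma}
\begin{proof}
Let $T_k=y_{(1)}+\dots+y_{(k)}$. We use a classical formula, see \cite{OT}. For every real $t$ we have $kt+\sum_a(y_a-t)^+\ge T_k$, with equality at $t=y_{(k)}$. Therefore
\[
T_k=\min_{b\in[m]}\Big(ky_b+\sum_{a=1}^m(y_a-y_b)^+\Big).
\]
Compute the $m$ inner sums, then the $m$ minima, and finally $y_{(k)}=T_k-T_{k-1}$.
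\end{proof}

Our Boolean circuits consist of negations and threshold gates, which test whether at least $k$ of their inputs equal one. Circuit families are nonuniform. Polynomial size and depth $O(\log^k n)$ define $\TC^k$ if the fan-in is unrestricted, and $\NC^k$ if it is two. Both hierarchies have the union $\NC$. Iterated addition and multiplication, comparison, sorting and division of integers are in $\TC^0$ \cite{HAB}. Integer determinants are in $\TC^1$, since they reduce to $O(\log n)$ rounds of matrix multiplication \cite{Ber}.

\begin{lemma}\label{lem:circuit}
Let $C$ be a circuit with $m$ inputs, $s$ gates, depth $D\ge1$ and fan-in $\phi$. There is a block of rank two, depth $O(D\lambda_d(\phi))$ and width $\poly(m,s,\phi)$ that maps $(\gamma,\gamma v)$ to $\gamma C(v)$ for all $\gamma\ge0$ and $v\in\{0,1\}^m$.
\end{lemma}
\begin{proof}
Represent a bit $b$ by $\gamma b$, and carry $\gamma$ and all computed values forward. Negation is $z\mapsto\gamma-z$. If $z$ is the sum of the inputs of a gate with threshold $k$, its output is $(z-(k-1)\gamma)^+-(z-k\gamma)^+$.
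\end{proof}

\section{Hyperplane arrangements and set functions}

This section reduces exact representation to a condition on finitely many Boolean vectors. For $y\in\R^m$ and $s\in\R$, let $\one_{y>s}\in\{0,1\}^m$ indicate the entries of $y$ that exceed $s$.

\begin{lemma}\label{lem:int}
Let $N\in\Net_{1+m}(\ell,d,r,w)$. A block of depth $\ell+O(\lambda_r(m))$ and width $O(m^2rw)$, followed by a linear map, computes
\[
I_N(y)=\int_0^{\max y}N(1,\one_{y>s})\,ds\qquad\text{for all }y\in\R^m_{\ge0}.
\]
\end{lemma}
\begin{proof}
Sort $y$ by Lemma~\ref{lem:sort} and put $y_{(m+1)}=0$. For $k,a\in[m]$, compute
\[
\gamma_k=y_{(k)}-y_{(k+1)},\qquad z^k_a=\min\{y_a,y_{(k)}\}-\min\{y_a,y_{(k+1)}\}.
\]
No entry of $y$ lies strictly between $y_{(k+1)}$ and $y_{(k)}$. Hence $z^k=\gamma_k\one_{y>s}$ for every $s$ in this interval, and $z^k=0$ if $\gamma_k=0$. By homogeneity of $N$,
\[
I_N(y)=\sum_{k=1}^mN(\gamma_k,z^k).
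\]
Run $m$ copies of $N$ in parallel. In each copy, compute the at most $rw$ linear forms of the first layer by summation trees. The neurons of that layer then have indegree $r\le d$.
\end{proof}

The \emph{braid cones} are the sets $\{x:x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\}$ for permutations $\pi$.

\begin{theorem}\label{thm:braid}
Let $f\in\C_n$ be linear on each braid cone. If $N\in\Net_{1+n}(\ell,d,r,w)$ satisfies $N(1,v)=f(v)$ for all $v\in\{0,1\}^n$, then
\[
f\in\Net_n\big(\ell+O(\lambda_r(n)),\,d,\,r,\,O(n^2rw)\big).
\]
\end{theorem}
\begin{proof}
Let $\mu=\min_i x_i$ and $y=x-\mu\one$. Then $x=\mu\one+\int_0^{\max y}\one_{y>s}\,ds$. A braid cone containing $x$ also contains $\pm\one$ and all vectors $\one_{y>s}$. So $f(x)=\mu f(\one)+I_N(y)$, and Lemma~\ref{lem:int} applies.
\end{proof}

A network for $f$ is in particular correct on $\{0,1\}^n$. So, up to polynomial changes of the width, the two tasks differ in depth by $O(\lambda_r(n))$, for arbitrary real weights. For $r=d$ this difference occurs. On Boolean vectors the maximum equals $\min\{1,\sum_iv_i\}$, which takes one layer. On $\R^n$ it is not a linear combination of maxima of fewer than $n$ linear forms \cite{HBDS}, so the dimension bound of \cite{GH} gives $n-1\le d^\ell-1$.

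General arrangements reduce to the same integral. Let $h_1,\dots,h_m$ be nonzero linear forms on $\R^n$ and let $u$ be a vector on which none of them vanishes. Changing signs, we assume $h_a(u)>0$ for all $a$. A \emph{chamber} is a component of the set where all $h_a$ are nonzero. Its \emph{code} is the vector $v\in\{0,1\}^m$ indicating the forms that are positive on it.

\begin{theorem}\label{thm:arr}
Let $f\in\C_n$ be linear on each chamber, with gradient $g_v$ on the chamber with code $v$. If $N\in\Net_{1+m}(\ell,d,r,w)$ satisfies $N(1,v)=g_v^\top u$ for all codes $v$, then
\[
f\in\Net_n\big(\ell+O(\lambda_r(m)),\,d,\,r,\,O(m^2rw)\big).
\]
\end{theorem}
\begin{proof}
Fix $x\in\R^n$ and put $y_a=(h_a(x)/h_a(u))^+$ and $Y=\max_a y_a$. For all but finitely many $s>0$, the point $x-su$ lies in the chamber with code $\one_{y>s}$. The point $x-Yu$ lies in the closure of the chamber of $-u$, whose code is $0$. Integrating the derivative of $f$ along the segment from $x-Yu$ to $x$ gives
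\[
f(x)=g_0^\top x-Yg_0^\top u+I_N(y).
\]
The first layer computes $y$ and $g_0^\top x$, a tree computes $Y$, and Lemma~\ref{lem:int} supplies $I_N(y)$.
\end{proof}

\section{The depth of functions with few hyperplanes}

We now replace the hypothesis of Theorem~\ref{thm:arr} by one that is also necessary.

\begin{definition}
A family $f_n\in\C_n$ \emph{has few hyperplanes} if $f_n$ is linear on the chambers of $\poly(n)$ linear forms, and these forms and the gradients of $f_n$ have integer entries of bit length $\poly(n)$. A family of networks has \emph{polynomial description} if it has $\poly(n)$ weights, all rational of bit length $\poly(n)$.
\end{definition}

Such a function may have exponentially many linear pieces. For example, the support function of an integral polytope has its breakpoints on the hyperplanes orthogonal to the edge directions.

To evaluate a slope from a code, we need a point in the chamber. This is a linear feasibility problem, and we avoid solving it in general by letting the network supply the approximate ratios of the values $h_a(x)$. These ratios can be arbitrarily large. The next lemma shortens them, in the spirit of Frank and Tardos \cite{FT}.

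\begin{lemma}\label{lem:gap}
Let $h_1,\dots,h_m$ be integer linear forms of rank $n$ on $\R^n$ whose $n\times n$ minors have absolute value at most $\Delta$. Suppose $0<|h_1(x)|\le\dots\le|h_m(x)|$, let $\sigma_a=\sign h_a(x)$, and let $\Gamma\ge1$. Put
\[
\rho_a=\min\big\{|h_a(x)|/|h_{a-1}(x)|,\ \Gamma\big\},\qquad t_1=1,\qquad t_a=\rho_2\cdots\rho_a .
\]
Then some $x'\in\R^n$ satisfies $|\sigma_ah_a(x')/t_a-1|\le n\Delta/\Gamma$ for all $a$.
\end{lemma}
\begin{proof}
Let $B$ consist of the indices $b$ for which $h_b$ is not in the span of its predecessors. These forms are a basis, and $h_a=\sum_{b\in B,\,b\le a}c_{ab}h_b$ with $|c_{ab}|\le\Delta$ by Cramer's rule. Put $\mu_a=t_a/|h_a(x)|$. This sequence is nonincreasing, and $\mu_a<\mu_{a-1}$ implies $\rho_a=\Gamma$. Define $x'$ by $h_b(x')=\mu_bh_b(x)$ for $b\in B$. Then
\[
h_a(x')-\sigma_at_a=\sum_{b\in B,\,b\le a}c_{ab}(\mu_b-\mu_a)h_b(x).
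\]
If $b\le a$ and $\mu_b\ne\mu_a$, then $|(\mu_b-\mu_a)h_b(x)|\le t_b\le t_a/\Gamma$. The sum has at most $n$ terms, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:point}
Every set $\mathcal H$ of $\poly(n)$ nonzero integer linear forms of bit length $\poly(n)$ is contained in a set $\mathcal H'$ of the same kind with the following property. A $\TC^1$ circuit maps the code of each chamber of $\mathcal H'$ to an integer point in the chamber of $\mathcal H$ containing it.
\end{lemma}
\begin{proof}
Adding the coordinate forms, we may assume that $\mathcal H=\{h_1,\dots,h_m\}$ has rank $n$. Let $\Delta$ be as in Lemma~\ref{lem:gap}, put $M=16m^2$, and choose $\Gamma=2^E\ge M\Delta$ with $E=\poly(n)$. Let
\[
G=\{2^e(1+j/M):0\le e<E,\ 0\le j\le M\}.
\]
We obtain $\mathcal H'$ by adding all nonzero forms $M(h_a\pm\beta h_b)$ with $\beta\in G$.

Let $x$ lie in a chamber of $\mathcal H'$. Its code determines the signs $\sigma_a$ of the $h_a(x)$ and the signs of all numbers $|h_a(x)|-\beta|h_b(x)|$. As $1\in G$, the circuit can sort the forms by $|h_a(x)|$, and we number them in this order. It can also find the largest $\tilde\rho_a\in G$ with $\tilde\rho_a\le|h_a(x)|/|h_{a-1}(x)|$, and the products $\tilde t_a=\tilde\rho_2\cdots\tilde\rho_a$. In the notation of Lemma~\ref{lem:gap}, we have $\tilde\rho_a\le\rho_a\le(1+1/M)\tilde\rho_a$. Hence
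\[
1\le t_a/\tilde t_a\le(1+1/M)^m\le1+\frac1{8m}.
\]
Since $n\Delta/\Gamma\le1/(16m)$, the point $x'$ of that lemma satisfies $|\sigma_ah_a(x')/\tilde t_a-1|\le1/(4m)$ for all $a$. So the quadratic function
\[
z\longmapsto\sum_{a=1}^m\big(\sigma_ah_a(z)/\tilde t_a-1\big)^2
\]
has a minimum below one. At its minimizer $\tilde x$ every summand is below one, and thus $\sigma_ah_a(\tilde x)>0$ for all $a$.

After clearing denominators, $\tilde x$ solves an integer linear system of polynomial bit length with a positive definite matrix $A$. The circuit outputs the integer vector $\det(A)\tilde x$, computed by Cramer's rule.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(f_n)$ have few hyperplanes and let $k\ge1$. The following are equivalent.
\begin{enumerate}
\item[(i)] $f_n$ is computed exactly by networks of rank two, indegree $n$, depth $O(\log^kn)$ and polynomial description.
\item[(ii)] For every polynomial $p$, fully connected maxout networks of depth $O(\log^kn)$ and polynomial description approximate $f_n$ within $2^{-p(n)}$ on $[-1,1]^n$.
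\item[(iii)] For every polynomial $p$, evaluating $f_n$ on integer vectors with $p(n)$-bit entries is in $\TC^k$.
\end{enumerate}
If these hold, then for every $2\le d\le n$ there are exact networks of rank two, indegree $d$, depth $O(\log^{k+1}n/\log d)$ and polynomial description. In particular, $f_n$ has exact networks with $d=r=2$, polylogarithmic depth and polynomial description if and only if (iii) holds for some $k$, that is, if and only if $f_n$ can be evaluated in $\NC$.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Assume (ii), and take a network $N$ with error at most $2^{-p(n)-2}$. For an integer vector $z$ with $p(n)$-bit entries, $f_n(z)$ is an integer, and homogeneity gives $|N(z)-f_n(z)|\le1/4$. Multiply the weights of each layer by their common denominator. This scales $N$ by a known integer, and all values at $z$ become integers of polynomial bit length. Each layer, as well as the final division and rounding, can then be evaluated in $\TC^0$. This proves (iii).

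Assume (iii). Apply Lemma~\ref{lem:point} to the forms $\mathcal H$ of $f_n$. Let $u=(1,R,\dots,R^{n-1})$, where the integer $R$ has polynomial bit length and exceeds twice the absolute value of every coefficient in $\mathcal H'$. Then no form of $\mathcal H'$ vanishes at $u$. Put $K=1+\max_{h\in\mathcal H}|h(u)|$. Given the code $v$ of a chamber of $\mathcal H'$, let $z$ be the integer point provided by the lemma. Since $|h(z)|\ge1$ for $h\in\mathcal H$, the points $Kz$ and $Kz+u$ lie in the same chamber of $\mathcal H$ as $z$. Therefore
\[
g_v^\top u=f_n(Kz+u)-f_n(Kz),
\]
and a $\TC^k$ circuit computes this integer from $v$ in two's complement. By Lemma~\ref{lem:circuit}, followed by a linear combination of the output bits, there is a network $N$ of rank two, indegree $d$ and depth $O(\log^{k+1}n/\log d)$ with $N(1,v)=g_v^\top u$. Theorem~\ref{thm:arr}, applied to $\mathcal H'$, adds $O(\log n)$ layers. All weights used have polynomial bit length. This proves the bound for every $d$, and $d=n$ gives (i).

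The last assertion follows, since a network with $d=r=2$, polylogarithmic depth and polynomial description satisfies (ii) for some $k$.
\end{proof}

\section{The depth saved by higher rank}

In this section we assume nothing about the breakpoints of the function. We first construct a sequence of shallow rank-two blocks such that, at every input, only few of them miss the maximum.

\begin{lemma}\label{lem:gadget}
For $2\le r\le d$ there are blocks $B_1,B_2,\ldots\colon\R^r\to\R$ of rank two, indegree $d$, constant depth and width $\poly(r)$ such that, for each $y\in\R^r$, at most $\binom r2$ indices $q$ satisfy $B_q(y)\ne\max y$. The weights of $B_q$ have bit length $O(qr)$.
\end{lemma}
\begin{proof}
Put $e_j=\sum_i(y_i-y_j)^+$ and $\tilde e_j=4^{qj}e_j$. Then $e_j=0$ exactly for the maximal entries, and $|y_i-y_j|\le\max\{e_i,e_j\}$. Call $q$ \emph{bad} if $1/2<\tilde e_i/\tilde e_j<2$ for some $i\ne j$ with $e_i,e_j>0$. This ratio is monotone in $q$ and changes by a factor of at least four in each step. So each pair $\{i,j\}$ makes at most one index bad. From now on, let $q$ not be bad.

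Define
\[
P_j=\{i:\tilde e_i<\tilde e_j\},\qquad k_j=|P_j|,\qquad c_j=\sum_{i\in P_j}(y_i-y_j).
\]
The positive numbers $\tilde e_j$ are distinct. Start with the set of maximal entries and add the other indices in increasing order of $\tilde e_j$. Adding $j$ to $P_j$ lowers the mean of the corresponding entries of $y$ by $c_j/(k_j(k_j+1))$. Hence
\begin{equation}\label{eq:tele}
\max y=\frac1r\sum_iy_i+\sum_{j:\,k_j\ge1}\frac{c_j}{k_j(k_j+1)}.
\end{equation}

We evaluate \eqref{eq:tele} with the function $S(z,a)=(z+a)^+-z^+$. Whenever $|a|\le|z|$, it equals $a$ if $z>0$ and $0$ otherwise. For $i\ne j$ put $z_{ij}=2(\tilde e_j-\tilde e_i)$. As $q$ is not bad, $|z_{ij}|\ge\max\{\tilde e_i,\tilde e_j\}\ge\max\{e_i,e_j\}$. Thus
\[
\sum_{i\ne j}S(z_{ij},y_i-y_j)=c_j,\qquad b_j:=\sum_{i\ne j}S(z_{ij},e_j)=k_je_j.
\]
For $i\in P_j$ we have $|y_i-y_j|\le\tilde e_j$, so $|c_j|\le r4^{qj}e_j$. Since $2k_j-2k+1$ is odd, it follows for each $k\in[r]$ that
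\[
S\big(r4^{qj}(2b_j-(2k-1)e_j),\,c_j\big)=
\begin{cases}c_j&\text{if }k_j\ge k,\\0&\text{otherwise.}\end{cases}
\]
Choose $\alpha_1,\dots,\alpha_r$ with $\alpha_1+\dots+\alpha_k=1/(k(k+1))$ for all $k$. Summing the last expressions over $j$ and $k$ with coefficients $\alpha_k$ gives the second sum in \eqref{eq:tele}.

These formulas define $B_q$. They use three rounds of $O(r^2)$ positive parts, connected by linear maps. Because $r\le d$, each linear map takes a constant number of layers of indegree $d$.
\end{proof}

Correcting each neuron separately would cost a logarithmic number of layers every time. Instead, we use the same index $q$ throughout the network and correct only the final output.

\begin{theorem}\label{thm:rank}
For all $n,\ell,w\ge1$ and $2\le r\le d$,
\[
\Net_n(\ell,d,r,w)\subseteq\Net_n\big(O(\ell+\log(rw)),\,d,\,2,\,\poly(\ell,r,w)\big).
\]
The transformation preserves polynomial description.
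\end{theorem}
\begin{proof}
Let $N$ be the given network and $Q=\ell wr(r-1)+1$. For $q\in[Q]$, obtain $N_q$ by computing the $r$ arguments of each neuron in $r$ separate linear neurons and replacing their maximum by $B_q$. This network has rank two, indegree $d$ and depth $O(\ell)$.

Fix $x$ and consider the arguments that each neuron receives in the \emph{original} network at $x$. They do not depend on $q$. By Lemma~\ref{lem:gadget}, for all but $\ell w\binom r2=(Q-1)/2$ indices $q$, the block $B_q$ is correct on all these argument vectors. For every such $q$, induction over the layers gives $N_q(x)=N(x)$. Hence $N(x)$ is the median of $N_1(x),\dots,N_Q(x)$.

Run the $Q$ networks in parallel, compute their outputs by summation trees, and apply Lemma~\ref{lem:sort} with rank two. This adds $O(\log Q)$ layers.
\end{proof}

\section{Consequences for the expressivity of sparse networks}\label{sec:cons}

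We begin with a direct application of Theorem~\ref{thm:braid}.

\begin{corollary}\label{cor:matroid}
Let $A$ be an integer matrix with $n$ columns and total bit length $\poly(n)$. The maximum $x$-weight of a column basis of $A$, as a function of $x\in\R^n$, belongs to $\Net_n(O(\log^2n),2,2,\poly(n))$.
\end{corollary}
\begin{proof}
By the greedy algorithm, the function is linear on each braid cone. Its value at $v\in\{0,1\}^n$ is the rank of the columns selected by $v$, which can be computed in $\NC^2$ \cite{Cook}. Apply Lemma~\ref{lem:circuit} and Theorem~\ref{thm:braid}.
\end{proof}

The method also reaches functions with exponentially many hyperplanes, provided that only few solutions are close to optimal at any one input.

\begin{theorem}\label{thm:list}
Let $\emptyset\ne V\subseteq\{0,1\}^n\setminus\{0\}$ and let $M$ be a positive integer. Suppose that a circuit of fan-in two, size $s$ and depth $D$ maps every $c\in[nM+1]^n$ to a list of members of $V$ that includes all $v$ with $c^\top v\le(1+2n/M)\min_{v'\in V}c^\top v'$. Then $f(x)=\min_{v\in V}x^\top v$ is computed on $\R^n_{\ge0}$ by a network with $d=r=2$, depth $O(D+\log(2nMs))$ and width $\poly(n,M,s)$.
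\end{theorem}
\begin{proof}
The bottleneck value $t(x)=\min_{v\in V}\max_{i:v_i=1}x_i$ is linear on each braid cone. At a Boolean vector $z$, it equals one exactly if the optimum for $c=\one+nz$ exceeds $n$, and it equals zero otherwise. So Theorem~\ref{thm:braid} computes $t=t(x)$ within the claimed bounds. For $x\ge0$ we have $t\le f(x)\le nt$. Put $\bar x_i=\min\{x_i,nt\}$. Then $\bar x^\top v\ge f(x)$ for all $v\in V$, with equality for a minimizer $v^*$ of $x^\top v$.

Assume first that $t>0$. Let $Q=2n+1$, $\delta=t/M$ and $\eta=\delta/Q$. For $0\le q<Q$ and $0\le j<nM$, put $\theta_{qj}=j\delta+q\eta$ and compute
\[
\min\{x_i,\theta_{qj}+\eta\}-\min\{x_i,\theta_{qj}\}.
\]
The open intervals $(\theta_{qj},\theta_{qj}+\eta)$ are pairwise disjoint. Hence, for at least $n+1$ indices $q$, none of the intervals with this index contains an entry of $x$. Fix such a $q$. The computed values then represent the bits $[x_i>\theta_{qj}]$ with amplitude $\eta$.

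By Lemma~\ref{lem:circuit}, we can compute $c_i=1+|\{j:x_i>\theta_{qj}\}|$ in binary and run the given circuit on $c$. Since $j\delta\le\theta_{qj}<(j+1)\delta$, we have $\bar x_i\le\delta c_i\le\bar x_i+2\delta$. For every $v\in V$, this yields
\[
\delta c^\top v^*\le f(x)+2n\delta\le(1+2n/M)f(x)\le(1+2n/M)\,\delta c^\top v .
\]
So $v^*$ is on the list. Each listed $v$ is available as $\eta v$, and
\[
\sum_i\min\{x_i,\ nMQ\cdot\eta v_i\}=\bar x^\top v .
\]
The minimum of these sums over the list is $f(x)$.

We perform this computation for all $q$ and output the median of the $Q$ results, which is $f(x)$. If $t=0$, all results are $0=f(x)$.
\end{proof}

\begin{corollary}\label{cor:cut}
For a connected graph with $n$ edges, the weight of a minimum cut, as a function of nonnegative real edge weights, is computed exactly by a network with $d=r=2$, polylogarithmic depth and polynomial width.
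\end{corollary}
\begin{proof}
Karger and Motwani \cite{KM} showed that all cuts within any constant factor of the minimum can be listed in $\NC$. Apply Theorem~\ref{thm:list} with $M=2n$.
\end{proof}

For lower bounds, we refine the usual count of breakpoints \cite{Tel} so that it also controls directions leaving the line.

\begin{lemma}\label{lem:count}
Let $f\in\Net_n(\ell,d,r,w)$ and let $L\subseteq\R^n$ be an affine line. There is a set $E\subseteq L$ of at most $wr(dr)^{\ell-1}$ points such that, for every $\xi\in\R^n$, the one-sided derivative of $f$ in direction $\xi$ is constant on each component of $L\setminus E$.
\end{lemma}
\begin{proof}
For a neuron $\nu$, let $E_\nu$ consist of the points at which the set of maximizing arguments of $\nu$, or of one of its ancestors, is not locally constant on $L$. In the first layer, $|E_\nu|+1\le r$. For a later neuron, let $e$ be the size of the union of the sets $E_{\nu'}$ of its predecessors. On each of the $e+1$ remaining intervals, its arguments are affine and contribute at most $r-1$ new points. Thus
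\[
|E_\nu|+1\le r(e+1)\le dr\max_{\nu'}(|E_{\nu'}|+1).
\]
Let $E$ be the union of the sets $E_\nu$ over the last hidden layer. The one-sided derivative of a neuron is the maximum of the derivatives of its maximizing arguments. By induction over the layers, it is constant on the components of $L\setminus E_\nu$.
\end{proof}

A \emph{$(\max,+)$ circuit} builds a function from the variables by binary maxima and sums, as a pure dynamic program does. Its \emph{degree} is the largest value of a gate at the input $\one$.

\begin{corollary}\label{cor:dp}
Let $2\le d\le n$. Every function computed by a $(\max,+)$ circuit of size and degree $\poly(n)$ belongs to $\Net_n(O(\log^2n/\log d),d,2,\poly(n))$. For the longest source--sink path in a complete acyclic digraph with $n$ arcs, this depth is optimal at polynomial width, up to a constant factor.
\end{corollary}
\begin{proof}
By depth reduction over commutative semirings \cite{VSBR,AJMV}, the function has a circuit of polynomial size and depth $O(\log n)$ with binary sums and maxima of unbounded fan-in. This gives a network of rank and indegree $d$ and depth $O(\log^2n/\log d)$. Now apply Theorem~\ref{thm:rank}.

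The longest path function has a circuit of polynomial size and degree. There are acyclic digraphs with arc lengths depending affinely on one parameter for which the optimal path length has $n^{\Omega(\log n)}$ breakpoints \cite{Car,MS}. Giving the missing arcs a sufficiently negative constant length preserves these breakpoints. Lemma~\ref{lem:count} yields $w(2d)^\ell\ge n^{\Omega(\log n)}$.
\end{proof}

Finally, one might hope to extend Theorem~\ref{thm:main} to all functions with polynomially many breakpoints on every line. This fails by an exponential margin.

\begin{theorem}\label{thm:sep}
For $t\in\R$ and $x,z\in\R^n$, let
\[
f(t,x,z)=\Big(\min\Big\{|z_1|,\dots,|z_n|,\ t+\sum_{i=1}^n\sign(z_i)\,x_i\Big\}\Big)^+ .
\]
Then $f\in\C_{2n+1}$, its gradients have entries in $\{0,\pm1\}$, it can be evaluated in $\TC^0$, and it has $O(n^2)$ breakpoints on every line. However, $f\in\Net_{2n+1}(\ell,d,r,w)$ implies
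\[
\ell\ge\frac{n-\log_2w}{\log_2(dr)} .
\]
\end{theorem}
\begin{proof}
On each open orthant of $z$, the function is the positive part of a minimum of $n+1$ linear forms with coefficients in $\{0,\pm1\}$. Since $0\le f\le\min_i|z_i|$, it is also continuous where some $z_i$ vanishes. Evaluation needs only additions and comparisons. On a line, either some $z_i$ vanishes identically and $f=0$, or the zeros of the $z_i$ leave at most $n+1$ intervals with at most $n+2$ breakpoints each.

Consider the line on which $z=0$, $x_i=2^i$ and $t$ varies. For $\sigma\in\{\pm1\}^n$, the one-sided derivative of $f$ in direction $(0,0,\sigma)$ is $1$ if $t+\sum_i\sigma_i2^i>0$, and $0$ otherwise. So the set $E$ of Lemma~\ref{lem:count} contains the $2^n$ distinct points $t=-\sum_i\sigma_i2^i$. Hence $w(dr)^\ell\ge2^n$.
\end{proof}

\section*{Discussion}

For functions with few hyperplanes, exactness on all real inputs adds little to the depth required by Boolean computation. Theorem~\ref{thm:braid} also explains why the dimension bound is hard to improve for this class. Suppose a function is linear on the braid cones and has integer values on $\{0,1\}^n$ that are computable in polynomial time. A superlogarithmic depth bound for it at $d=r=2$ and polynomial width would show $\mathsf P\not\subseteq\NC^1$. With exponentially many hyperplanes, geometry provides obstructions of its own, as Theorem~\ref{thm:sep} shows, and we do not know a characterization for all functions.

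We also do not know whether the additive logarithm in Theorem~\ref{thm:rank} is needed. For fully connected networks, it can be removed exactly if the maximum of $n$ numbers has rank-two networks of constant depth and polynomial width. Our results do not decide this. By the proof of Theorem~\ref{thm:arr}, a positive answer would extend to every function with polynomially many hyperplanes whose slopes can be computed from the chamber code in $\TC^0$.

\end{document}
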